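# OPTIMAL ADAPTIVE DENSITY ESTIMATION FOR BIASED DATA WITH A DEGENERATE OR ROUGH LINK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ is estimated from a sample with distribution function $H\circ F$, where the link $H$ is known. A rank-weighted kernel estimator is shown to satisfy an oracle inequality without remainder term, for every square integrable $f$ and for links whose derivative may vanish or blow up at the endpoints. The variance term is set by the effective sample size of the weights, and a matching minimax lower bound holds for every link. The modulus of continuity $\sqrt{t/\log(1/t)}$ for the derivative of the link is shown to be the exact threshold for such an inequality. Minimax rates follow for order statistics and for the pile-up model with growing intensity.

**Keywords.** Adaptive density estimation. Biased data. Bandwidth selection. Minimax rates. Pile-up model.

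## 1. Introduction

When a measuring device or a sampling scheme favours some values over others, the law of the data is a distorted version of the law under study. This paper deals with distortions that act on the cumulative distribution function (cdf). The observations $Z_1,\dots,Z_n$ are independent with cdf

$$G=H\circ F, \tag{1}$$

the link $H$ is known, and the target is the density $f$ of $F$. Model (1) arises whenever only the smallest, the largest or another order statistic of a group of draws from $F$ is recorded. Examples are the first detected photon in a fluorescence experiment and the sale price in an ascending auction.

The reference result for the integrated risk is Theorem 4.2 of Comte and Rebafka (2015). They assume that

$$\dot H\ge a>0,\qquad |\ddot H|\le b\qquad\text{on }[0,1], \tag{2}$$

and select the bandwidth of a weighted kernel estimator in a finite set $\mathcal H\subset[1/n,1]$ subject to two summability conditions. With $f_h=K_h*f$, they obtain

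$$\mathbb E\|\hat f-f\|_2^2\le C\inf_{h\in\mathcal H}\Big\{\|f-f_h\|_2^2+\frac{1}{anh}\Big\}+C'\frac{\log n}{n}, \tag{3}$$

where $C'$ depends in particular on $a$, $b$ and $\|f\|_\infty$. Condition (2) already excludes the minimum of two draws.

We strengthen this theorem in three ways. The central quantity is

$$\rho_n=\sum_{i=1}^np_i^2,\qquad p_i=H^{-1}\Big(\frac in\Big)-H^{-1}\Big(\frac{i-1}n\Big). \tag{4}$$

- We prove (3) with variance term $\rho_n/h$, without the remainder, without boundedness of $f$ and without the restrictions on $\mathcal H$. The link may degenerate at 0 and 1, and $\dot H$ needs only slightly more than half a derivative.
- We prove that, for every link, the minimax risk at regularity $\beta$ is at least of order $\rho_n^{2\beta/(2\beta+1)}$. Our estimator thus adapts with no logarithmic loss, even when the rate is polynomially slower than for direct data.
- We prove that the modulus of continuity required of $\dot H$ cannot be weakened. Beyond it there are links for which no estimator satisfies (3).

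On the methodological side, the bandwidth rule is that of Goldenshluger and Lepski (2011). Applying $H^{-1}$ to the empirical cdf is an old idea, see Coates (1968) for pile-up and Boyles and Samaniego (1986) for maxima. The number $1/\rho_n$ is the effective sample size of Kish (1965). The main new ingredient is a distribution-free deviation bound, Lemma 6.2.

Model (1) has also been treated by projection (Comte and Rebafka, 2012) and by wavelets (Navarro et al., 2015), in both cases with $1/\dot H\circ H^{-1}$ bounded and Lipschitz. Menzel and Morganti (2013) showed that recovering the cdf from order statistics is an irregular problem with slow optimal rates. In the biased data model of Efromovich (2004), the weight is a known function of the observation rather than of its rank. For direct data and bounded densities, leading constants close to one are available (Lacour et al., 2017); we do not optimize this constant.

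Section 2 states the assumption on the link and Section 3 defines the estimator. The results are in Section 4 and are applied to examples in Section 5. Section 6 contains the proofs.

## 2. Model and assumptions

### 2.1. Notations

Dots denote derivatives, $\|\cdot\|_p$ is the $\mathbb L^p$-norm, $u^*(\zeta)=\int e^{i\zeta y}u(y)\,dy$, and $|I|$ is the length of an interval $I$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

For a function $\psi$ on an interval $J$, the quadratic variation at mesh $t$ is

$$v(\psi,J,t)=\sup\sum_j\big(\psi(y_j')-\psi(y_j)\big)^2 .$$

The supremum is over finite families of intervals $[y_j,y_j']\subset J$ with disjoint interiors and lengths at most $t$.

### 2.2. Model and assumptions

Throughout, $n\ge2$ and $f\in\mathbb L^2(\mathbb R)$. A *link* is an increasing bijection $H$ of $[0,1]$, and $Q=H^{-1}$. When $Q$ is absolutely continuous we write $Q(u)=\int_0^uw$, so that $w=1/\dot H\circ Q$. Our assumption is the following.

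**(L)** $Q$ is absolutely continuous, $w>0$ on $(0,1)$, and $\psi(y)=\log w\big(1/(1+e^{-y})\big)$ satisfies

$$v(\psi,J,t)\le\frac{M}{\log(e/t)}\qquad\text{for all }t\in(0,1]\text{ and all intervals $J$ of length }1 .$$

There are two simple sufficient conditions. The first is that $w$ is bounded above and away from zero, with modulus of continuity $C\sqrt{t/\log(e/t)}$. Then $\psi$ has such a modulus too, and (L) follows by summation.

The second is the condition of Csörgő and Révész (1978): $H$ is twice differentiable with $\dot H>0$ on $(0,1)$, and

$$\Gamma=\sup_{(0,1)}\frac{H(1-H)|\ddot H|}{\dot H^2}<\infty. \tag{5}$$

Indeed $\|\dot\psi\|_\infty=\Gamma$, so (L) holds with $M=\Gamma^2$. Condition (2) gives $\Gamma\le b/(4a^2)$. If $\dot H$ is log-concave, so are $H$ and $1-H$, whence $H\ddot H\le\dot H^2$ and $-(1-H)\ddot H\le \dot H^2$ (see Dümbgen et al., 2017). Thus all smooth links with log-concave derivative satisfy (L) with $M=1$.

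By the Cauchy–Schwarz inequality, $\rho_n\ge1/n$, and $\rho_n\le\|w\|_2^2/n\le\|w\|_\infty/n$ when $w$ exists. For the same reason,

$$Q(s)^2\le\lceil ns\rceil\rho_n\le2ns\rho_n,\qquad 1/n\le s\le1. \tag{6}$$

## 3. Adaptive density estimator

### 3.1. Estimation strategy

Let $K\in\mathbb L^2(\mathbb R)$ be a real kernel, $K_h=h^{-1}K(\cdot/h)$ and $f_h=K_h*f$. We allow $h=\infty$, with $K_\infty=0$. Smoothing the estimator $Q\circ\hat G_n$ of $F$, where $\hat G_n$ is the empirical cdf, gives

$$\hat f_h(z)=\sum_{i=1}^np_i\,K_h(z-Z_{(i)}), \tag{7}$$

where $Z_{(1)}\le\dots\le Z_{(n)}$. Comte and Rebafka (2015) use the weights $w(i/n)/n$. Unlike these, the $p_i$ are finite and sum to one for every link.

### 3.2. Bandwidth selection

Let $\mathcal H$ be any nonempty closed subset of $(0,\infty]$, finite or not. Put $\hat f_{h,h'}=K_{h'}*\hat f_h=\hat f_{h',h}$ and

$$V(h)=\kappa\frac{\rho_n}{h},\qquad A(h)=\sup_{h'\in\mathcal H}\big(\|\hat f_{h,h'}-\hat f_{h'}\|_2^2-V(h')\big)_+ . \tag{8}$$

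Let $\hat h$ be the largest minimizer of $A+V$ over $\mathcal H$. For the kernels below, $A+V$ is lower semicontinuous and tends to infinity at $0$, so $\hat h$ exists.

## 4. Theoretical results on the estimator

### 4.1. Study of the integrated risk

We use two conditions on the kernel.

**(K1)** $|K^*(\zeta)|\le c_K/(1+|\zeta|)$ for some constant $c_K$.

**(K2)** $|1-K^*(\zeta)|\ge c_K'\min(1,|\zeta|^r)$ for some $c_K'>0$ and some integer $r\ge1$.

Both hold for every probability density of bounded variation. They also hold for the kernel of order $2j-1$ given by $K^*(\zeta)=1-(1-e^{-\zeta^2/2})^j$. We write $\bar K=\max(1,\|K^*\|_\infty)$, which equals 1 in these examples.

**Proposition 4.1.** *Under (L) and (K1), $\mathbb E\|\hat f_h-f_h\|_2^2\le C\rho_n/h$ for all $h>0$, where $C$ depends only on $M$ and $K$.*

### 4.2. Adaptive global kernel estimator

**Theorem 4.1.** *Assume (L), (K1) and (K2). There is a constant $\kappa_0$, depending only on $M$ and $K$, such that for all $\kappa\ge\kappa_0$, all $n\ge2$, all $\mathcal H$ and every square integrable density $f$,*

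$$\mathbb E\|\hat f_{\hat h}-f\|_2^2\le25\bar K^2\inf_{h\in\mathcal H}\Big\{\|f-f_h\|_2^2+\kappa\frac{\rho_n}{h}\Big\}. \tag{9}$$

*If $w\le1/a$, then (K2) can be dropped, and $\kappa_0$ then also depends on $a$.*

Under (2) we have $\rho_n\le1/(an)$, so (9) gives (3) with $C'=0$. The regularity of the link now enters through $\kappa_0$, and no constant depends on $f$.

An integrable kernel $\tilde K$ that violates (K1) can still serve as the benchmark under (2). Choose $\zeta_0$ with $|\tilde K^*|\le1/2$ outside $[-\zeta_0,\zeta_0]$, and run the procedure with $K^*=\mathbb 1_{[-\zeta_0,\zeta_0]}$. Then $\|f-f_h\|_2\le2\|f-\tilde K_h*f\|_2$ for every $h$.

### 4.3. Minimax rates

For $\beta,L>0$ put $q=\lceil\beta\rceil-1$. The Nikol'ski class $\mathcal N(\beta,L)$ consists of the square integrable densities on $\mathbb R$, with no constraint on the support, such that $\|f^{(q)}(\cdot+t)-f^{(q)}\|_2\le L|t|^{\beta-q}$ for all $t$. Let

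$$\mathcal R_n(H,\beta,L)=\inf_{\tilde f}\sup_{f\in\mathcal N(\beta,L)}\mathbb E\|\tilde f-f\|_2^2,$$

where the infimum is over all estimators.

**Theorem 4.2.** *(i) There is $c>0$, depending only on $\beta$, such that for every link, every $n\ge2$ and every $L>0$,*

$$\mathcal R_n(H,\beta,L)\ge c\,L^{2/(2\beta+1)}\rho_n^{2\beta/(2\beta+1)} .$$

*(ii) In Theorem 4.1, let $K$ be an integrable kernel of order $q$ with $\int|y|^\beta|K(y)|dy<\infty$, and let $\mathcal H\supset\{2^j:j\in\mathbb Z\}$. Then*

$$\sup_{f\in\mathcal N(\beta,L)}\mathbb E\|\hat f_{\hat h}-f\|_2^2\le C\,L^{2/(2\beta+1)}\rho_n^{2\beta/(2\beta+1)},$$

*where $C$ depends only on $\beta$, $K$ and $\kappa$.*

### 4.4. Necessity of the condition on the link

Fix a kernel satisfying (K1), $\int K=1$ and $\int(1+|y|)|K(y)|dy<\infty$. Let $\mathcal H_n=\{2^{-j}:1\le j\le\log_2n\}$. We call a link *adaptable* if there are estimators $\tilde f_n$, of any kind, and finite constants $C_R$, $R>0$, such that

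$$\mathbb E\|\tilde f_n-f\|_2^2\le C_R\Big(\min_{h\in\mathcal H_n}\Big\{\|f-f_h\|_2^2+\frac1{nh}\Big\}+\frac{\log n}n\Big) \tag{10}$$

for all $n\ge2$ and all densities $f\le R$. By Theorem 4.1, a link satisfying (L) with bounded $w$ is adaptable.

For the converse, extend $w$ to $\mathbb R$ by the constants $w(0)$ and $w(1)$, and put $\varpi(t)=\sup_{|s|\le t}\|w(\cdot+s)-w\|_2$. We consider links such that

**(L$_0$)** $1/d\le w\le1/a$ for some $a,d>0$, the function $w$ is Lipschitz near 0 and near 1, and $\varpi(t)=O(t^\gamma)$ as $t\to0$ for some $\gamma>0$.

**Theorem 4.3.** *(i) If a link satisfying (L$_0$) is adaptable, then $\varpi(t)=O\big(\sqrt{t/\log(1/t)}\big)$ as $t\to0$.*

*(ii) A convex or concave link satisfying (L$_0$) is adaptable if and only if it satisfies (L).*

*(iii) Let $\omega$ be a concave modulus of continuity, and let $\mathcal W(\omega)$ be the set of links with $1/2\le w\le2$ and $|w(u)-w(u')|\le\omega(|u-u'|)$. All links in $\mathcal W(\omega)$ are adaptable if and only if $\omega(t)=O\big(\sqrt{t/\log(1/t)}\big)$ as $t\to0$.*

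A jump of $w$ gives $\varpi(t)^2\ge ct$. Hence, under (L$_0$), a single kink in $H$ makes (3) impossible. Below half a derivative, the rate deteriorates polynomially even when $\beta$ is known.

**Proposition 4.2.** *Let $0<\gamma\le1/2$, $\beta\ge\gamma$ and $L>0$. As $n\to\infty$,*

$$\sup_{H\in\mathcal W(t^\gamma)}\mathcal R_n(H,\beta,L)\asymp n^{-(1+2\gamma)\beta/(2\beta+1)} .$$

## 5. Examples

### 5.1. Pile-up model

The minimum of a Poisson$(\mu)$ number of draws, conditioned to be positive, has link $H(t)=(1-e^{-\mu t})/(1-e^{-\mu})$. Since $\dot H$ is log-concave, Theorems 4.1 and 4.2 hold with constants free of $\mu$.

Let $\mu\ge1$ and $\theta=(e^\mu-1)/n$. Then

$$p_{n+1-i}=\frac1\mu\log\frac{1+i\theta}{1+(i-1)\theta}.$$

If $\theta\le1$, this is of order $\theta/(\mu(1+i\theta))$. If $\theta>1$, it equals $\log(1+\theta)/\mu$ for $i=1$ and is at most $1/(\mu(i-1))$ for $i\geq 2$. Therefore

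$$\rho_n\asymp\frac{\theta}{\mu^2}\quad(\theta\le1),\qquad\rho_n\asymp\frac{\log^2(1+\theta)}{\mu^2}\quad(\theta>1).$$

For intensities $\mu_n\ge1$, the minimax risk thus tends to zero if and only if $\limsup\mu_n/\log n\le1$. In comparison, the bounds of Comte and Rebafka (2015) contain the factor $b^2/a^6\asymp e^{6\mu}/\mu^2$, and stop tending to zero near $\mu=\frac16\log n$.

### 5.2. Order statistics

For the $j$-th smallest of a fixed number $N\ge2$ of draws, $\dot H$ is the Beta$(j,N+1-j)$ density. Condition (2) fails, but (L) holds with $M=1$. Here $w(u)\asymp u^{1/j-1}(1-u)^{1/(N+1-j)-1}$.

With $k=\max(j,N+1-j)$, we get $\rho_n\asymp n^{-2/k}\sum_{i\le n}i^{2/k-2}$. The minimax rate, attained adaptively, is therefore

$$\Big(\frac{\log n}n\Big)^{2\beta/(2\beta+1)}\quad\text{if }k=2,\qquad\qquad n^{-4\beta/(k(2\beta+1))}\quad\text{if }k\ge3 .$$

### 5.3. Random minima and maxima

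Let $N\ge1$ have any law with finite mean, and let $H(t)=\mathbb E[t^N]$ be the link of the maximum. As $t\to0$, $H\ddot H/\dot H^2\to1-1/k$, where $k$ is the smallest possible value of $N$. On $[1/2,1)$, $\dot H$ is bounded below. Since $\ddot H$ is nondecreasing, we also have $(1-H(t))\ddot H(t)\le\mathbb E[N](1-t)\ddot H(t)\le\mathbb E[N]^2$.

So (5) holds, and by symmetry it holds for the minimum. Condition (2) would require $\mathbb P(N=1)>0$ and $\mathbb E[N^2]<\infty$.

## 6. Appendix

We write $\rho=\rho_n$. The classical inequalities used below are stated in Section 6.6.

### 6.1. Proof of Proposition 4.1

Realize the $Z_i$ as quantile transforms of independent uniform variables $U_i$, with empirical cdf $\mathbb U_n$. Then $\hat G_n=\mathbb U_n\circ G$. Put

$$\xi(u)=\mathbb U_n(u)-u,\qquad \hat Q=Q\circ\mathbb U_n,\qquad D=\hat Q-Q .$$

A *cell* is an interval $I=(u,u']\subset[0,1]$, and we write $\phi(I)=\phi(u')-\phi(u)$. The same notation is used for the $dQ$-measure of any interval. For a deterministic countable family $\mathcal I$ of disjoint cells, let

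$$S(\mathcal I)=\sum_{I\in\mathcal I}D(I)^2 .$$

Let $\mathcal I_{y,s}$ be the family of cells $(G(y+js),G(y+(j+1)s)]$, $j\in\mathbb Z$. Let $\pi_h$ be the uniform probability on $\{(y,s):0<y<s<h\}$.

**Lemma 6.1.** *Under (K1), there is $C_1$ depending only on $K$ such that, for every link and every $h>0$,*

$$\sup_{h'\ge h}\|\hat f_{h'}-f_{h'}\|_2^2\le\frac{C_1}h\int S(\mathcal I_{y,s})\,d\pi_h(y,s).$$

*Proof.* We have $\hat f_{h'}-f_{h'}=K_{h'}*\nu$, where $\nu$ is the signed measure with distribution function $D\circ G$. By Plancherel's formula,

$$\int_0^sS(\mathcal I_{y,s})\,dy=\int_{\mathbb R}\nu((y,y+s])^2dy=\frac1{2\pi}\int|\nu^*(\zeta)|^2\,\frac{4\sin^2(s\zeta/2)}{\zeta^2}\,d\zeta .$$

Integrate over $s\in(0,h)$ and use that, for $h'\ge h$,

$$\frac1{h^3}\int_0^h\frac{4\sin^2(s\zeta/2)}{\zeta^2}ds=\frac2{(h\zeta)^2}\Big(1-\frac{\sin h\zeta}{h\zeta}\Big)\ge\frac{c}{(1+h|\zeta|)^2}\ge\frac{c}{c_K^2}|K^*(h'\zeta)|^2.\qquad\square$$

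We call $\mathcal I$ *$\tau$-fine* if, for all $I\in\mathcal I$ and all $s\ge1/n$,

$$\max\big\{Q(I\cap[0,s]),\ Q(I\cap[1-s,1])\big\}\le\tau\sqrt{ns\rho}.$$

**Lemma 6.2.** *Under (L), there is $C_0$ depending only on $M$ such that*

*(i) $\mathbb E[S(\mathcal I)^4]\le C_0\rho^4$ for every $\mathcal I$;*

*(ii) $\mathbb P(S(\mathcal I)>C_0\rho)\le C_0\tau^6$ for every $\tau$-fine $\mathcal I$.*

Proposition 4.1 follows from Lemma 6.1 and part (i).

*Proof of Lemma 6.2.* All constants in this proof depend only on $M$.

*Step 1: reductions.* By monotone convergence we may take $\mathcal I$ finite. Cutting a cell in two preserves fineness and divides $S$ by at most 2, so we cut at $1/2$. Replacing $U_i$ by $1-U_i$ and $Q$ by $1-Q(1-\cdot)$ preserves (L) and $\rho$, and exchanges the two halves of $[0,1]$. We may therefore assume that all cells lie in $[0,1/2]$.

For (i), let $x\ge1$ be arbitrary. For (ii), we may assume $\tau\le1$, and we take $x=6\log(e/\tau)$. Then $e^{-x}\le\tau^6$, and any fixed power of $x$ times any fixed positive power of $\tau$ is bounded. In both cases put

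$$T=10x^2/n,\qquad T'=\min(T,1/2),\qquad m=20x^2,$$

and cut at $T'$. Let $S_1$ and $S_2$ be the contributions of the cells in $[0,T']$ and in $[T',1/2]$. By (22), the event

$$\Omega=\{|\xi(u)|\le u/2\text{ for all }u\in[T,1]\}$$

has probability at least $1-2e^{-x}$. On $\Omega$, at most $m$ of the $U_i$ lie in $[0,T']$; this is trivial if $T>1$, since then $n<m$. Finally, with $\alpha=\sqrt M$, (L) gives

$$|\psi(y)-\psi(y')|\le\alpha(1+|y-y'|). \tag{11}$$

*Step 2: the cells in $[0,T']$.* Sums in this step run over these cells. We have $D(I)^2\le Q(I)^2+\hat Q(I)^2$, where $\hat Q(I)=\sum_{i:U_{(i)}\in I}p_i$. By (6), $Q(T')^2\le m\rho$. On $\Omega$, the Cauchy–Schwarz inequality gives $\hat Q(T')^2\le m\rho$. Hence

$$S_1\le2m\rho\quad\text{on }\Omega. \tag{12}$$

Now suppose that $\mathcal I$ is $\tau$-fine. Then $Q(I)\le\tau\sqrt{m\rho}$, so $\sum Q(I)^2\le\tau m\rho\le C\rho$. To bound $\sum\hat Q(I)^2$, let $j=\min(\lfloor m\rfloor,n-1)$ and distinguish two cases.

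If $p_2+\dots+p_j\le\sqrt\rho$, then on $\Omega$ we have $\sum\hat Q(I)\le p_1+\sqrt\rho+p_n\le3\sqrt\rho$.

Otherwise, $w(u_0)\ge n\sqrt\rho/m$ for some $u_0\in[1/n,j/n]$. Put $\varepsilon=\tau^{1/(2\alpha+2)}$. Since $j/(n-j)\le j(j+1)/n$, the logits $\log(u/(1-u))$ of $u_0$ and of all points of $[\varepsilon/n,T']$ lie in $[\log(\varepsilon/n),\log(2m^2/n)]$. By (11),

$$w\ge c\,(\varepsilon/m^2)^\alpha\,n\sqrt\rho/m\quad\text{on }[\varepsilon/n,T'].$$

Each cell therefore satisfies

$$n|I|\le\varepsilon+C\tau m^{2\alpha+3/2}\varepsilon^{-\alpha}=\varepsilon\big(1+C\sqrt\tau\,m^{2\alpha+3/2}\big)\le C\varepsilon .$$

Let $r_0=\lceil14(\alpha+1)\rceil$, so that $\varepsilon^{r_0}\le\tau^7$. The probability that some cell contains more than $r_0$ observations is at most $\sum(n|I|)^{r_0+1}\le m(C\varepsilon)^{r_0}\le C\tau^6$. If no cell does, then $\sum\hat Q(I)^2\le r_0\rho$.

In both cases,

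$$\mathbb P(S_1>C\rho)\le C\tau^6. \tag{13}$$

*Step 3: a seminorm that dominates $S_2$.* We may assume $T<1/2$. Let $\ell$ range over the numbers $2^iT\le1/2$, $i\ge0$, and put

$$\Delta_\ell=[\ell,2\ell)\cap[0,\tfrac12],\qquad J_\ell=[\ell/2,6\ell]\cap[0,\tfrac34],\qquad w_\ell=w(\ell).$$

The logit maps $J_\ell$ into an interval of length 4, with Lipschitz constant at most $8/\ell$. So for $0<t\le1$, the image of a subinterval of length at most $2t\ell$ splits into at most 19 pieces, each of length at most $t$ and contained in one of four fixed unit intervals. With (L) and (11), this gives

$$cw_\ell\le w\le Cw_\ell\ \text{ on }J_\ell,\qquad v(w,J_\ell,2t\ell)\le\frac{Cw_\ell^2}{\log(e/t)}. \tag{14}$$

As $n\ell\ge10$, the interval $[\ell/2,\ell]$ contains at least $0.3\,n\ell$ of the intervals $((i-1)/n,i/n]$, and each of them has $p_i\ge cw_\ell/n$. Hence

$$\sum_\ell\ell w_\ell^2\le Cn\rho. \tag{15}$$

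Define $t_\ell=\min(1,\max_I|I\cap J_\ell|/\ell)$ and $\eta_\ell=1/\log(e/t_\ell)$, with $\eta_\ell=0$ if $t_\ell=0$. Then $t_\ell\le\eta_\ell\le1$.

Call a cell $(u,u']\subset[T,1/2]$ *short* if $u'\le2u$, and *long* otherwise. Let $\mathcal I_\ell$ be the set of short cells with $u\in\Delta_\ell$. They lie in $J_\ell$ and have length at most $2t_\ell\ell$. Let $E_\ell$ be the set of cell endpoints in $\Delta_\ell$, and define the seminorm

$$\|\phi\|_{\mathcal I}^2=\sum_\ell w_\ell^2\Big(\sum_{I\in\mathcal I_\ell}\phi(I)^2+\eta_\ell\max_{u\in E_\ell}\phi(u)^2\Big).$$

We claim that $S_2\le C\|\xi\|_{\mathcal I}^2$ on $\Omega$. Write $X_\ell=\max_{E_\ell}|\xi|$. For $I=(u,u']\in\mathcal I_\ell$,

$$D(I)=\int_{u'+\xi(u)}^{u'+\xi(u')}w(s)\,ds+\int_0^{\xi(u)}\big(w(u'+s)-w(u+s)\big)\,ds. \tag{16}$$

On $\Omega$, all arguments of $w$ in (16) lie in $J_\ell$. The first term is thus at most $Cw_\ell|\xi(I)|$ in absolute value. The square of the second term is at most

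$$X_\ell\int_{-X_\ell}^{X_\ell}\mathbb 1\{[u+s,u'+s]\subset J_\ell\}\,\big(w(u'+s)-w(u+s)\big)^2ds .$$

For fixed $s$ the translated cells are disjoint. By (14), these squares sum over $\mathcal I_\ell$ to at most $Cw_\ell^2\eta_\ell X_\ell^2$.

For a long cell we use $D(I)^2\le2D(u)^2+2D(u')^2$, together with $|D|\le Cw_\ell X_\ell$ on $E_\ell$. Each $\Delta_\ell$ contains at most one left endpoint and one right endpoint of long cells. If it contains one, that cell meets $J_\ell$ in length at least $\ell/2$, so $\eta_\ell\ge1/2$. This proves the claim.

*Step 4: concentration.* The seminorm involves finitely many values of $\phi$. It is therefore the supremum of a countable symmetric set of linear forms $\Lambda$ in these values. We have $\Lambda(\xi)=n^{-1}\sum_i\varphi_\Lambda(U_i)$, where

$$\varphi_\Lambda(y)=\Lambda\big(u\mapsto\mathbb 1\{y\le u\}-u\big)$$

is centered. We bound the three quantities that appear in (24).

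First, by (23) and (15), $\mathbb E\|\xi\|_{\mathcal I}^2\le Cn^{-1}\sum_\ell\ell w_\ell^2\le C\rho$.

Second, $\|\varphi_\Lambda\|_\infty^2\le3\sum_\ell w_\ell^2\le Cn\rho/T\le Cn^2\rho/x^2$.

Third, put $\sigma^2=\max_\ell\ell w_\ell^2\eta_\ell$ and $\Phi(u)=\int_0^u\varphi_\Lambda$. For $I\in\mathcal I_\ell$ we have $\Phi(I)^2\le2\eta_\ell\ell\int_I\varphi_\Lambda^2$. Extending $\varphi_\Lambda$ by zero, Hardy's inequality gives

$$\sum_\ell\frac1\ell\max_{E_\ell}\Phi^2\le8\sum_\ell\int_{2\ell}^{4\ell}\Big(\frac1y\int_0^y|\varphi_\Lambda|\Big)^2dy\le32\|\varphi_\Lambda\|_2^2 .$$

Thus $\|\varphi_\Lambda\|_2^2=\Lambda(\Phi)\le\|\Phi\|_{\mathcal I}\le C\sigma\|\varphi_\Lambda\|_2$, that is, $\|\varphi_\Lambda\|_2\le C\sigma$.

By (24) and Step 3,

$$\mathbb P\big(S_2>C(\rho+x\sigma^2/n)\big)\le3e^{-x}. \tag{17}$$

*Step 5: conclusion.* By (15), we always have $\sigma^2\le Cn\rho$. So (12) and (17) give $\mathbb P(S>Cx^2\rho)\le Ce^{-x}$ for all $x\ge1$, which proves (i).

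If $\mathcal I$ is $\tau$-fine, then (14) gives $cw_\ell t_\ell\ell\le\max_IQ(I\cap[0,6\ell])\le\tau\sqrt{6n\ell\rho}$. When $t_\ell\ge\sqrt\tau$, it follows that $\ell w_\ell^2\le C\tau n\rho\le Cn\rho/x$. When $t_\ell<\sqrt\tau$, we have $\eta_\ell\le12/x$ and we use (15). Hence $\sigma^2\le Cn\rho/x$, and (ii) follows from (13) and (17). $\square$

### 6.2. Proof of Theorem 4.1

Fix $h_0\in\mathcal H$ and put $B=\|f-f_{h_0}\|_2$. Define the finite number $h_1\le h_0$ by

$$\rho/h_1=B^2+\rho/h_0 .$$

The next lemma shows that the bias at $h_0$ controls the cells at all scales below $h_1$. This is what removes the remainder term and the bound on $f$.

**Lemma 6.3.** *For $0<s\le h_1$, the family $\mathcal I_{y,s}$ is $C\sqrt{s/h_1}$-fine. The constant $C$ depends only on $K$, and also on $a$ if (K2) is replaced by $w\le1/a$.*

*Proof.* By symmetry it suffices to treat $I\cap[0,u]$ for $u\ge1/n$. If this set is nonempty, it equals $(G(z),G(z')]$ with $0\le z'-z\le s$ and $G(z')\le u$. We must show that

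$$F(z')-F(z)\le C\sqrt{s/h_1}\,\sqrt{nu\rho}. \tag{18}$$

Note that $B\sqrt s\le\sqrt{s/h_1}\sqrt{nu\rho}$. If $h_0=\infty$, then $B=\|f\|_2$ and (18) follows from the Cauchy–Schwarz inequality. So let $h_0<\infty$.

Under (K2), write $f=\varphi_1+\varphi_2$ with $\varphi_1^*=f^*\mathbb 1_{[-1/h_0,1/h_0]}$. By Plancherel's formula, $\|\varphi_2\|_2\le CB$ and $\|\varphi_1^{(r)}\|_2\le CBh_0^{-r}$.

On $[z'-h_0,z']$, the function $\Phi(t)=\int_{z'-h_0}^t\varphi_1$ satisfies $|\Phi|\le F(z')+CB\sqrt{h_0}$. Its Taylor polynomial $P$ of degree $r$ at $z'$ satisfies

$$|\Phi-P|+h_0|\dot\Phi-\dot P|\le Ch_0^{r+1/2}\|\varphi_1^{(r)}\|_2\le CB\sqrt{h_0}.$$

Markov's inequality for polynomials gives $h_0\sup|\dot P|\le2r^2\sup|P|$ on this interval. Hence $|\varphi_1|\le C(F(z')/h_0+B/\sqrt{h_0})$ there. Since $s\le h_0$,

$$F(z')-F(z)\le C\big(sF(z')/h_0+B\sqrt s\big).$$

By (6), $F(z')\le\sqrt{2nu\rho}$, and (18) follows.

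If instead $w\le1/a$, cut the spectrum at $2c_K/h_0$. Then $\|\varphi_1\|_\infty\le C/h_0$, and $\|\varphi_2\|_2\le2B$ by (K1). Therefore

$$F(z')-F(z)\le\min\big(u/a,\ Cs/h_0+2B\sqrt s\big)\le C\sqrt{us/(ah_0)}+2B\sqrt s .$$

This gives (18), because $n\rho\ge1$. $\square$

For $\lambda\ge C_0$ and a $\tau$-fine family, Lemma 6.2 and the Cauchy–Schwarz inequality give

$$\mathbb E(S-\lambda\rho)_+\le\frac{\mathbb E[S^2\mathbb 1\{S>C_0\rho\}]}{\lambda\rho}\le\frac{C\rho\,\tau^3}\lambda .$$

For an arbitrary family the same bound holds with $\tau=1$. Now set

$$\Xi=\sup_{h>0}\big(8\bar K^2\|\hat f_h-f_h\|_2^2-V(h)\big)_+ .$$

Apply Lemma 6.1 on each range $2^jh_1\le h\le2^{j+1}h_1$, and put $\lambda=\kappa/(16\bar K^2C_1)$. Using Lemma 6.3 for $j\le0$, we get, as soon as $\lambda\ge C_0$,

$$\mathbb E\,\Xi\le\sum_{j\in\mathbb Z}\frac{8\bar K^2C_1}{2^jh_1}\int\mathbb E\big(S(\mathcal I_{y,s})-\lambda\rho\big)_+d\pi_{2^jh_1}\le\frac{C\rho}{\kappa h_1}\sum_{j\in\mathbb Z}2^{-j}\min(1,2^{3j/2}).$$

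The series converges. So there is $\kappa_0\ge1$, with the stated dependence, such that $\mathbb E\,\Xi\le\rho/h_1\le B^2+V(h_0)$ for all $\kappa\ge\kappa_0$.

The rest is the argument of Goldenshluger and Lepski (2011). The identity

$$\hat f_{h_0,h'}-\hat f_{h'}=K_{h_0}*(\hat f_{h'}-f_{h'})-(\hat f_{h'}-f_{h'})+K_{h'}*(f_{h_0}-f)$$

shows that $A(h_0)\le\Xi+2\bar K^2B^2$. Inserting $\hat f_{h_0,\hat h}$ and $\hat f_{h_0}$, and using the definition of $\hat h$, we obtain

$$\begin{aligned}\|\hat f_{\hat h}-f\|_2^2&\le3\big(A(h_0)+V(\hat h)\big)+3\big(A(\hat h)+V(h_0)\big)+3\|\hat f_{h_0}-f\|_2^2\\&\le6A(h_0)+6V(h_0)+6B^2+6\|\hat f_{h_0}-f_{h_0}\|_2^2\\&\le7\,\Xi+7V(h_0)+18\bar K^2B^2 .\end{aligned}$$

The expectation is at most $25\bar K^2B^2+14V(h_0)$, which proves (9). $\square$

### 6.3. Proof of Theorem 4.2

For (ii), the standard bias bound is $\|f-f_h\|_2\le CLh^\beta$ (Tsybakov, 2009, Proposition 1.5). It suffices to take in (9) a dyadic $h\asymp(\rho/L^2)^{1/(2\beta+1)}$.

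For (i), note that an increment of $\varphi^{(q)}$ of step $t$ has norm at most $\min(2\|\varphi^{(q)}\|_2,|t|\|\varphi^{(q+1)}\|_2)$. Hence, if $\|\varphi^{(j)}\|_2\le\theta h^{-j}$ for $j=q,q+1$, then

$$\|\varphi^{(q)}(\cdot+t)-\varphi^{(q)}\|_2\le2\theta h^{-\beta}|t|^{\beta-q}. \tag{19}$$

We use a hypercube in the manner of Assouad (1983). Let $\chi$ be a smooth density with compact support in $(0,1)$. For $\epsilon\in\{0,1\}^n$, define the density

$$f_\epsilon(z)=\sum_{i=1}^n\frac{p_i}h\,\chi\Big(\frac zh-2i-\epsilon_i\Big).$$

The summands have disjoint supports, so $\|f_\epsilon^{(j)}\|_2=\sqrt{\rho/h}\,h^{-j}\|\chi^{(j)}\|_2$. By (19), all $f_\epsilon$ belong to $\mathcal N(\beta,L)$ for $h=C(\rho/L^2)^{1/(2\beta+1)}$, with $C$ depending only on $\beta$.

Across the window $W_i=[2ih,(2i+2)h)$, the cdf of $f_\epsilon$ increases from $Q((i-1)/n)$ to $Q(i/n)$. So an observation falls in $W_i$ with probability $1/n$, and its law outside $W_i$ does not depend on $\epsilon_i$.

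Let $\epsilon,\epsilon'$ differ only at $i$. The two laws of the sample coincide on the event that $W_i$ contains no observation, which has probability $(1-1/n)^n\ge1/4$. Moreover, for any $\tilde f$,

$$\frac12\int_{W_i}\big((\tilde f-f_\epsilon)^2+(\tilde f-f_{\epsilon'})^2\big)\ge\frac14\|f_\epsilon-f_{\epsilon'}\|_2^2\ge\frac{p_i^2}{2h}.$$

Averaging over $\epsilon$ and summing over $i$ gives $\mathcal R_n(H,\beta,L)\ge\rho/(8h)$. $\square$

### 6.4. Proof of Theorem 4.3

We use a form of the constrained risk inequality of Brown and Low (1996). Let an estimator $\tilde f$ have risks $R_0,R_1$ at two densities $f^0,f^1$, and let $W=d\mathbb P_1/d\mathbb P_0$ be the likelihood ratio of the sample. Then

$$\|f^1-f^0\|_2\le\mathbb E_1\|\tilde f-f^1\|_2+\mathbb E_0\big[W\|\tilde f-f^0\|_2\big]\le\sqrt{R_1}+\sqrt{R_0\,\mathbb E_0W^2}. \tag{20}$$

We apply it to observed cdfs $G_0$ and $G_1=G_0+\delta\,\phi\circ G_0$, where $\phi$ is smooth with compact support in $(0,1)$ and $\delta\|\dot\phi\|_\infty\le1/2$. In that case

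$$\mathbb E_0W^2=(1+\delta^2\|\dot\phi\|_2^2)^n\le\exp(n\delta^2\|\dot\phi\|_2^2). \tag{21}$$

**Proof of (i).** Choose $\eta\in(0,1/6)$ such that $w$ is Lipschitz on $[0,3\eta]$ and on $[1-3\eta,1]$. Take $\phi$ supported in $[\eta,1-\eta]$ and equal to 1 on $[2\eta,1-2\eta]$. Let $f^0(z)=6z(1-z)\mathbb 1_{[0,1]}(z)$, and let $G_0$ be the corresponding observed cdf, with density $g_0=f^0/w(G_0)$. The density of $Q\circ G_1$ is

$$f^1=\frac{w(G_1)}{w(G_0)}\big(1+\delta\dot\phi(G_0)\big)f^0\le3d/a .$$

Below, $\delta>0$ is small and the constants do not depend on it.

*Distance.* Where $G_0\in[2\eta,1-2\eta]$, we have $f^1-f^0=(w(G_0+\delta)-w(G_0))g_0$ and $g_0\ge c$. A change of variables and the Lipschitz property near the endpoints give

$$\|w(\cdot+\delta)-w\|_2^2\le C\|f^1-f^0\|_2^2+C\delta^2 .$$

*Bias.* The average $\bar w=s^{-1}\int_0^sw(\cdot+t)dt$ satisfies $\|w-\bar w\|_2\le\varpi(s)$ and $\|\dot{\bar w}\|_2\le\varpi(s)/s$. Hence, for a bi-Lipschitz bijection $\Theta$ of $\mathbb R$,

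$$\|w\circ\Theta(\cdot+s)-w\circ\Theta\|_2\le C\varpi(s),$$

where $C$ depends only on the bi-Lipschitz constants.

Let $\Theta_0$ be such a bijection that equals $G_0$ on $G_0^{-1}([\eta,1-\eta])$. The formula for $f^1$ is unchanged if $G_0$ and $G_1$ are replaced by $\Theta_0$ and $\Theta_0+\delta\phi\circ\Theta_0$. So $f^1$ is a product of four bounded factors whose increments of step $s$ have norm at most $C(\varpi(s)+s)$. By Minkowski's inequality and subadditivity of these norms,

$$\|f^1-K_h*f^1\|_2\le\int(1+|y|)|K(y)|dy\ \sup_{|s|\le h}\|f^1(\cdot+s)-f^1\|_2\le C(\varpi(h)+h).$$

In the same way, $\|f^0-K_h*f^0\|_2\le Ch$.

*Recursion.* Take $n=\lfloor\log(1/\delta)/(6\delta^2\|\dot\phi\|_2^2)\rfloor$. By (21), $\mathbb E_0W^2\le\delta^{-1/6}$. By (10), $R_0\le Cn^{-2/3}\le C\delta^{4/3}$.

Fix $\theta\in(0,1)$. For $\delta\le\delta_0(\theta)$, the set $\mathcal H_n$ contains some $h\in[\theta\delta/2,\theta\delta]$. We use this $h$ in (10) to bound $R_1$. Then (20) yields

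$$\|w(\cdot+\delta)-w\|_2^2\le C_2\,\varpi(\theta\delta)^2+\frac{C_2\,\delta}{\theta\log(1/\delta)},\qquad\delta\le\delta_0(\theta),$$

with $C_2$ independent of $\theta$. The right side is nondecreasing in $\delta$, so it also bounds $\varpi(\delta)^2$. Choose $\theta$ with $C_2\max(\theta,\theta^{2\gamma})\le1/2$ and iterate $j$ times:

$$\varpi(\delta)^2\le C_2^j\,\varpi(\theta^j\delta)^2+\frac{2C_2\,\delta}{\theta\log(1/\delta)} .$$

By (L$_0$), the first term tends to zero as $j\to\infty$. This proves (i).

**Proof of (ii).** Sufficiency follows from Theorem 4.1. For necessity, take $w$ monotone. In a family admissible for $v(w,[0,1],t)$, the intervals that start in $[jt,(j+1)t)$ contribute at most

$$\big(w((j+2)t)-w(jt)\big)^2\le\frac1t\int_{(j-1)t}^{jt}\big(w(u+3t)-w(u)\big)^2du .$$

By (i), $v(w,[0,1],t)\le\varpi(3t)^2/t\le C/\log(e/t)$ for $0<t\le1$. This implies (L), since the logistic function is 1-Lipschitz and the logarithm is Lipschitz on $[1/d,1/a]$.

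**Proof of (iii).** Sufficiency follows from Section 2.2 and Theorem 4.1. Suppose that the condition on $\omega$ fails. Then it also fails for the concave function $\bar\omega(t)=\min(\omega(t),\sqrt t)$. So there are powers of two $1/4\ge t_1>t_2>\cdots$ with $\bar\omega(t_j)^2\log(1/t_j)\ge5^jt_j$. Put $e_j=2^{-j-3}\bar\omega(t_j)$ and

$$w(u)=1+\mathbb 1_{[1/4,3/4]}(u)\sum_{j\ge1}e_j\sin(2\pi u/t_j).$$

Then $\int_0^1w=1$ and $|w-1|\le1/16$. Over a distance $s$, the $j$-th term varies by at most $8e_j\min(1,s/t_j)\le2^{-j}\bar\omega(s)$. So $w$ defines a link in $\mathcal W(\omega)$ that satisfies (L$_0$). By orthogonality,

$$\int_0^1\big(w(u+t_j/2)-w(u)\big)\sin(2\pi u/t_j)\,du=-e_j/2 .$$

Thus $\varpi(t_j)\ge e_j/2$ and $\varpi(t_j)^2\log(1/t_j)/t_j\to\infty$. By (i), this link is not adaptable. $\square$

### 6.5. Proof of Proposition 4.2

*Upper bound.* With $w$ extended by constants, (16) holds for every cell. Its first term is at most $2|\xi(I)|$ in absolute value. Its second term also equals $\int_I(w(s+\xi(u))-w(s))ds$. With $X=\|\xi\|_\infty$, it is therefore bounded by $\min(X|I|^\gamma,|I|X^\gamma)$.

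Since $\gamma\le1/2$, the square of this minimum is at most $|I|X^{1+2\gamma}$. By (23), $\mathbb E S(\mathcal I)\le Cn^{-1/2-\gamma}$ for every $\mathcal I$. For a kernel as in Theorem 4.2(ii), Lemma 6.1 then gives

$$\mathbb E\|\hat f_h-f\|_2^2\le C\big(h^{2\beta}+n^{-1/2-\gamma}/h\big),$$

and it remains to optimize in $h$.

*Lower bound.* Let $\varepsilon=n^{-1/2}$, let $\chi\ne0$ be smooth and supported in $[0.4,0.6]$, and put

$$Q(u)=u+c_1\varepsilon^{1+\gamma}\chi(u)\sin(u/\varepsilon).$$

Then $\|(w-1)^{(j)}\|_\infty\le C(j)c_1\varepsilon^{\gamma-j}$ for all $j\ge0$. For a small fixed $c_1>0$, the link belongs to $\mathcal W(t^\gamma)$.

Let $G_0$ have a smooth density $g_0$ that is positive on $(0,1)$ and zero elsewhere. Let $G_1=G_0+\pi\varepsilon\,\phi\circ G_0$, with density $g_1$, where $\phi=1$ on $[1/4,3/4]$. By (21), $\mathbb E_0W^2\le C$.

The target densities are $f^i=g_i+(w(G_i)-1)g_i$. Applying (19) to each summand and using $\beta\ge\gamma$, we find $f^i\in\mathcal N(\beta,C\varepsilon^{\gamma-\beta})$. Moreover,

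$$w(u+\pi\varepsilon)-w(u)=-2c_1\varepsilon^\gamma\chi(u)\cos(u/\varepsilon)+O(\varepsilon^{1+\gamma}),$$

so $\|f^1-f^0\|_2^2\ge c\varepsilon^{2\gamma}$ for large $n$.

Now replace $f^i$ by $\lambda^{-1}f^i(\cdot/\lambda)$. This leaves $\mathbb E_0W^2$ unchanged, multiplies the Nikol'ski constant by $\lambda^{-\beta-1/2}$ and divides the squared distance by $\lambda$. For $\lambda=(C\varepsilon^{\gamma-\beta}/L)^{2/(2\beta+1)}$, both densities lie in $\mathcal N(\beta,L)$. By (20),

$$\max(R_0,R_1)\ge c\,\varepsilon^{2\gamma}/\lambda\ge c\,n^{-(1+2\gamma)\beta/(2\beta+1)}.\qquad\square$$

### 6.6. Inequalities for empirical processes

Lemma 1 of Wellner (1978) implies that, for $0<T\le1$,

$$\mathbb P\Big(\sup_{T\le u\le1}|\xi(u)|/u>1/2\Big)\le2e^{-nT/10}. \tag{22}$$

Doob's inequality for the martingale $\xi(u)/(1-u)$ and the bound $\mathbb P(\|\xi\|_\infty>t)\le2e^{-2nt^2}$ of Massart (1990) give

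$$\mathbb E\sup_{u\le s}\xi(u)^2\le8s/n\quad(s\le1/2),\qquad\mathbb E\|\xi\|_\infty^2\le1/n. \tag{23}$$

Let $\mathcal F$ be a countable symmetric class of centered functions with $\|\varphi\|_\infty\le b_0$ and $\mathbb E\varphi(U_1)^2\le\sigma_0^2$, and let $Y=\sup_{\varphi\in\mathcal F}n^{-1}\sum_i\varphi(U_i)$. Talagrand's inequality, in the form of Bousquet (2002), implies that for $x>0$,

$$\mathbb P\big(Y>2\,\mathbb EY+\sigma_0\sqrt{2x/n}+2b_0x/n\big)\le e^{-x}. \tag{24}$$
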